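\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Reduced Rank Vector Generalized Linear Models\\ without Design or Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian reduced rank regression is computed by one singular value decomposition and satisfies an oracle inequality for every design. For binary and count responses, the known fast rates of computable estimators deteriorate exponentially with the size $\alpha$ of the linear predictors. We remove this exponential dependence at every fixed rank. A reweighted singular-value penalized fit, computable in polynomial time, competes in Kullback--Leibler loss with the best rank-$r$ model whose linear predictors are bounded by $\alpha$. The leading constant is arbitrarily close to one. Up to logarithms the remainder is $(2\alpha)^{O(r)}(q+m)$, where $q$ is the rank of the design and $m$ is the number of responses. Nothing is assumed about the design or the true natural parameters. The fit can be compressed to a small number of linear features with the same guarantee. Conversely, if sparse noisy parities are hard, no polynomial-time estimator can depend subexponentially on both $r$ and $\alpha$, although exhaustive search does.
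\end{abstract}

\section{Background}
\label{sec:bg}

When many responses are recorded on the same predictors, a few linear combinations of the predictors often carry most of what is useful for prediction. Let $X\in\R^{n\times p}$ be a design of rank $q\ge1$ and let $Y\in\R^{n\times m}$ be the response matrix. For Gaussian responses these combinations are found by reduced rank regression (Anderson, 1951). Bunea, She and Wegkamp (2011) proved that, with unit noise variance, the rank penalized least squares estimator satisfies
\begin{equation}
\|X\hat B-XB^*\|_F^2\le\min_B\Big\{(1+\eps)\|XB-XB^*\|_F^2+C_\eps(q+m)\rank(B)\Big\}
\label{bsw}
\end{equation}
with high probability. The estimator is easy to compute, it delivers features, and \eqref{bsw} needs no condition on $X$ or $B^*$.

She (2013) carried the problem over to vector generalized linear models (GLMs), through the criterion
\begin{equation}
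-\text{log-likelihood}(B)+\lambda\rank(B)
\label{penform}
\end{equation}
and its constrained form. The thresholding algorithms of that paper decrease the criterion, but need not minimize it. Indeed, the paper reports many local optima of equal rank spanning different subspaces. It also proposes a reduction of the feature space, whose small cost in accuracy is supported by experiments. A basic question remains. Does \emph{any} computable fit of a reduced rank GLM enjoy a guarantee like \eqref{bsw}, using only a few features?

The obstacle is that the variances depend on the means. Each response then weights the rows of $X$ in its own way, and the weights are unknown. The usual analysis replaces all the weights by their extremes. If the linear predictors lie in $[-\alpha,\alpha]$, this multiplies the remainder $r(q+m)$ by about $e^{\alpha}$ in logistic regression and $e^{2\alpha}$ in Poisson regression. Such bounds say little about data that mix common and rare labels. Bounds that avoid this factor give a slow rate, of order $\alpha\sqrt{rnm(q+m)}$ in the logistic case, which grows with $n$.

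This paper answers the question in both directions. At any fixed rank the answer is yes: the exponential factor can be replaced by a polynomial in $\alpha$, for every design and even when the model is wrong. When $r$ and $\alpha$ both grow logarithmically the answer is no, under a hardness assumption used in cryptography. Logistic and Poisson models therefore have a computational barrier that Gaussian reduced rank regression does not have.

Section \ref{sec:pen} begins with a matrix approximation problem, and then gives the estimator, its oracle inequality, the extracted features and a rule for choosing the rank. Section \ref{sec:hard} gives the lower bound. Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Reweighted Vector GLMs for Feature Extraction}
\label{sec:pen}

We write $\|M\|_*$ for the nuclear norm, $\|M\|_\infty$ for the largest absolute entry, and $M_G$ for the columns of $M$ indexed by $G$. The max norm is
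\[
\|M\|_{\max}=\min_{M=UV^T}\ \max_i\|u_i\|_2\cdot\max_k\|v_k\|_2,
\]
where $u_i$ and $v_k$ are the rows of $U$ and $V$. It is computable by semidefinite programming and satisfies $\|M\|_{\max}\le\sqrt{\rank(M)}\,\|M\|_\infty$ (Linial et al., 2007). The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Matrix approximation in two norms}

The deviance behaves like a weighted sum of squares only under perturbations that are small in every entry. A truncated singular value decomposition controls the sum of squares but not the entries. The following result controls both.

\begin{proposition}
\label{approx}
Let $M,Z\in\R^{n\times m}$ with $\|M\|_{\max}\le\gamma$ and $\rank(Z)\le r$. Let $\Omega$ be a positive diagonal matrix and put $\nu=\|\Omega^{1/2}M-Z\|_*$. For any $\zeta\in(0,1)$ one can find, in expected polynomial time, a matrix $M'$ with columns in the column space of $M$ such that
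\begin{gather*}
\|M'-M\|_\infty\le2\zeta\gamma,\qquad \|\Omega^{1/2}(M'-M)\|_F^2\le6\zeta^2\nu^2,\\
\rank(M')\le C\log(n+m)\,\{r+\zeta^{-2}\log(n+m)\}.
\end{gather*}
\end{proposition}

The proof is in Appendix \ref{app:approx}. Entrywise approximation by random projection is well known (see Alon et al., 2013). What we need in addition is the weighted bound, which involves only the distance $\nu$ to rank $r$.

\subsection{Reweighted singular-value penalized vector GLMs}

Let the $y_{ik}$ be independent, with densities $\exp\{y\theta^*_{ik}-b(\theta^*_{ik})\}$ relative to a fixed measure. We assume that $b$ is finite on $\R$ and that the variance $w=b''>0$ satisfies
\begin{equation}
|w'|\le w.
\label{sc}
\end{equation}
This is the self-concordance condition of Bach (2010). It holds for the Gaussian, Bernoulli, binomial and Poisson families. The matrix $\Theta^*=[\theta^*_{ik}]\in\R^{n\times m}$ is \emph{arbitrary}. The negative log-likelihood and the loss of $\Theta=[\theta_{ik}]$ are
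\[
\ell(\Theta)=\sum_{i,k}\{b(\theta_{ik})-y_{ik}\theta_{ik}\},\qquad
D(\Theta)=\sum_{i,k}\KL(\theta^*_{ik},\theta_{ik}),
\]
where $\KL(s,t)=b(t)-b(s)-b'(s)(t-s)$ is the Kullback--Leibler divergence. We write $\ell_G$ for the part of $\ell$ that comes from the responses in $G$.

Fix an integer $r\ge1$, a bound $\alpha\ge1$, and $\eps,\delta\in(0,1)$. The benchmark is
\[
A=\min\{D(XB):\ \rank(B)\le r,\ \|XB\|_\infty\le\alpha\}.
\]
An intercept can be included at the cost of one unit of rank. With $\bar w=\max_{|t|\le\alpha}w(t)$, put
\begin{equation}
\begin{gathered}
\gamma=\alpha\sqrt r,\qquad K=\min\{m,(1+4\alpha)^r\},\qquad L=\log\frac{(n+m)^2(1+\bar w)}{\delta},\\
R=\alpha^2rK^2(q+m)L^2 .
\end{gathered}
\label{consts}
\end{equation}

Start from any $\Theta^{(0)}$ with $\|\Theta^{(0)}\|_\infty\le\alpha$. Given $\Theta^{(j)}$, compute $\Theta^{(j+1)}$ in three steps.

\begin{enumerate}
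\item \emph{Grouping.} Let $w_{ik}=w(\theta^{(j)}_{ik})$ and
\[
\Psi_{kl}=\sum_i(w_{ik}+w_{il})\,1\{|\log(w_{ik}/w_{il})|>3\}.
\]
Build a set $S$ of $J=\min\{m,\lceil KL\rceil+1\}$ responses, called centers, each time adding the new response that makes $F(S)=\sum_k\min_{l\in S}\Psi_{kl}$ smallest. Assign each response $k$ to a center that minimizes $\Psi_{kl}$. For the group $G$ with center $l$, put $\Omega_G=\diag(w_{1l},\dots,w_{nl})$.

\item \emph{Thresholding.} For each group, let $Z_G$ be a best rank-$r$ approximation of $\Omega_G^{1/2}\Theta^{(j)}_G$ in Frobenius norm.

\item \emph{Refitting.} For each group, let $\Theta_G^{(j+1)}$ be feasible, and optimal to within an additive $1$, for the convex problem
\begin{equation}
\begin{gathered}
\min_{M=XB}\ \ell_G(M)+\frac{\eps}{\gamma^2}\big\|\Omega_G^{1/2}M-Z_G\big\|_*^2\\
\text{s.t.}\quad\|M\|_\infty\le\alpha,\quad \|M\|_{\max}\le\gamma .
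\end{gathered}
\label{refit}
\end{equation}
\end{enumerate}
The estimator is $\hat\Theta=\Theta^{(\lceil L\rceil+1)}$.

\begin{theorem}
\label{main}
There is an absolute constant $\eps_0\in(0,1/2]$ such that the following holds for every family satisfying \eqref{sc}, every $X$, every $\Theta^*$ and every $\eps\le\eps_0$. The estimator $\hat\Theta$ is computable in polynomial time, and with probability at least $1-\delta$,
\begin{equation}
D(\hat\Theta)\le(1+C\eps)A+CR/\eps .
\label{oracle}
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\paragraph{Remarks.}
(i) The degree of the polynomial in the running time does not depend on $r$. We count arithmetic operations and evaluations of $b$, $b'$ and $w$.

(ii) The order $q+m$ cannot be improved. Take $X=I_q$ and $r\le\min(q,m)$. The benchmark class then contains every $0$--$1$ matrix supported on $r$ given rows or $r$ given columns. Each free entry is observed once, so for a given family every estimator has worst-case expected loss at least of order $r(q+m)$.

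(iii) The weights in Step 1 can be badly wrong, and no true grouping is recovered. The proof shows instead that the \emph{total variance} of the misweighted entries is at most of order $P+1$, where $P$ is the current distance to the benchmark model. The nuclear norm controls the noise on the other entries. The max norm controls the noise on the misweighted entries, at a cost of order $\sqrt{RP}+R$. Since $\sqrt{RP}\le\eps P+R/\eps$, the error contracts. All iterations use the same data.

\begin{example}[\textbf{Vector Logistic GLM}]
Take $\alpha=\log(nm)$ and $\delta=1/(nm)$. The benchmark class contains every rank-$r$ model with success probabilities between $1/(nm)$ and $1-1/(nm)$. For fixed $r$ and $\eps$, the remainder in \eqref{oracle} is $O\{(q+m)\log^{2r+4}(nm)\}$. The factor $e^\alpha$ of the usual analysis equals $nm$ here.
\end{example}

\begin{example}[\textbf{Vector Poisson GLM}]
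The same choices cover every rank-$r$ model with means between $1/(nm)$ and $nm$. The remainder has the same order, because $\bar w$ enters only through its logarithm.
\end{example}

\paragraph*{Some related works}
The closest oracle inequalities we know are those of Lafond (2015) for nuclear norm penalized matrix completion in exponential families. One has a remainder proportional to the rank and inversely proportional to the smallest variance. The other has no such factor but gives a slow rate, as do the bounds of Davenport et al.\ (2014) and Cai and Zhou (2013) for binary data. Bounds of the first kind remain preferable to \eqref{oracle} when $\alpha$ is small and $r$ is large.

For generalized trace regression, Fan, Gong and Zhu (2019) and Lee et al.\ (2026) bound the parameter error under conditions on the Hessian. The latter adapt to the curvature at the truth, given an accurate pilot estimate. Bura et al.\ (2018) give asymptotic theory for the reduced rank maximum likelihood estimator. Without predictors, Xu (2018) shows that spectral thresholding estimates the edge probabilities of an analytic graphon with squared error of order $n$ times a power of $\log n$. That argument approximates the mean matrix, whose columns do not lie in the column space of $X$ in a GLM, so it does not replace $n$ by $q$.

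Several of our tools have precedents. Razenshteyn, Song and Woodruff (2016) exploit known weight matrices with few distinct columns in weighted low rank approximation. Nuclear norms weighted by smoothed row and column totals appear in Foygel et al.\ (2011). The analysis of the greedy rule in Step 1 follows Nemhauser, Wolsey and Fisher (1978).

\paragraph*{Feature extraction}
The matrix $\hat\Theta$ need not have low rank. Apply Proposition \ref{approx} to each block $\hat\Theta_G$, with the groups and the matrices $\Omega_G,Z_G$ of the last iteration and with $\zeta=\eps^{3/2}/(2\gamma)$. Call the result $\tilde\Theta$ and put $\tilde B=X^+\tilde\Theta$, so that $X\tilde B=\tilde\Theta$.

\begin{theorem}
\label{features}
In the setting of Theorem \ref{main}, we have $\|X\tilde B\|_\infty\le\alpha+1$ and
\[
\rank(\tilde B)\le C\alpha^2rKL^3/\eps^3 .
\]
With probability at least $1-\delta$,
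\[
D(X\tilde B)\le(1+C\eps)A+CR/\eps .
\]
\end{theorem}

The proof is in Appendix \ref{app:features}. If $U$ holds the left singular vectors of $\tilde B$, the columns of $XU$ are the extracted features, as in the Type-I extraction of She (2013). In both examples their number is $O\{\log^{r+5}(nm)\}$ for fixed $r$ and $\eps$, however large $p$ is. Thus the feature space can be reduced to polylogarithmic dimension while changing only the constants in \eqref{oracle}.

\paragraph*{Parameter tuning}
Criterion \eqref{penform} can be used to compare candidates even when it cannot be minimized. Let $\mathcal B=\{XB:\|XB\|_\infty\le\alpha+1\}$ and
\[
\lambda=C_0\alpha^2(q+m)\{L+\log(\alpha/\eps)\}/\eps,
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{proposition}
\label{tuning}
Let $\eps\le1/2$. With probability at least $1-\delta$, all $\Theta,\Theta'\in\mathcal B$ such that $\ell(\Theta)+\lambda\rank(\Theta)\le\ell(\Theta')+\lambda\rank(\Theta')$ satisfy
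\[
D(\Theta)\le(1+4\eps)D(\Theta')+4\lambda\rank(\Theta').
\]
\end{proposition}

The proof, a standard covering argument, is in Appendix \ref{app:tuning}. To choose the rank, compute $\tilde B$ for every $r\le\min(q,m)$ and keep the one that minimizes \eqref{penform}. With probability at least $1-2\delta$, the loss of this polynomial-time estimator is at most
\[
\min_r\big\{(1+C\eps)A+CR/\eps+C\lambda\alpha^2rKL^3/\eps^3\big\},
\]
where $A$, $R$ and $K$ depend on $r$. This follows from Proposition \ref{tuning} and from Theorem \ref{features} at the minimizing $r$.

\section{Computational Limits at Growing Rank}
\label{sec:hard}

By Proposition \ref{tuning}, the \emph{global} minimizer of \eqref{penform} over $\mathcal B$ has a remainder of order $\alpha^2r(q+m)$, up to a logarithm. So neither $e^\alpha$ nor $K^2$ is statistically necessary. We now show that a polynomial-time estimator must pay a factor of this kind. The assumption is the hardness of learning sparse parity equations with noise (sparse LPN).

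\begin{assumption}[Sparse LPN with exponent $\sigma\in(0,1/2)$]
\label{lpn}
Draw $s$ uniformly from $\{0,1\}^d$, and draw $\lceil d^{1+\sigma}\rceil$ independent uniform triples $(a_i,a'_i,k_i)$ of distinct indices. Label the $i$th triple by $s_{a_i}+s_{a'_i}+s_{k_i}+\eta_i$ modulo $2$, where the $\eta_i$ are independent Bernoulli$(d^{-\sigma})$. Given the triples, every randomized polynomial-time test has advantage $o(1/\log d)$ in distinguishing these labels from independent fair bits.
\end{assumption}

Assumptions of this type go back to Alekhnovich (2003). The case $\sigma=0.2$ follows from decisional hardness at the parameters of the cryptosystem of Applebaum, Barak and Wigderson (2010), which has $d^{1.4}$ equations and noise rate at most $d^{-0.2}$. The polynomial-time attacks of Dao and Jain (2024) and Chen, Shu and Zhou (2025) need a noise rate of about $d^{-1+\sigma/2}$ or less. We know of no polynomial-time attack for any $\sigma<1/2$.

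\begin{theorem}
\label{hard}
Suppose Assumption \ref{lpn} holds, let $0<\beta<\sigma$, and consider the Bernoulli or the Poisson family. There is a constant $C_1=C_1(\beta,\sigma)$ with the following property. Let $\check\Theta(X,Y)\in\R^{n\times m}$ be any randomized polynomial-time estimator. For all large $d$ there are a design $X\in\{0,\pm1\}^{n\times p}$ and a true parameter $\Theta^*=XB^*$ with
\begin{gather*}
m=d,\qquad p\le C_1d\log d,\qquad n\le d^4,\\
\rank(B^*)\le C_1\log d,\qquad \|\Theta^*\|_\infty\le C_1\log d,
\end{gather*}
for which $D(\check\Theta)\ge d^{1+\beta}/640$ with probability at least $1/2$.
\end{theorem}

The proof is in Appendix \ref{app:hard}. On the same instances, the global minimizer of \eqref{penform} has loss $O(d\log^5d)$. The theorem rules out every polynomial-time guarantee of the form
\[
D(\check\Theta)\le e^{o(r+\alpha)}(q+m)(nm)^{o(1)} ,
\]
even for a correctly specified model. The estimator may have any rank and need not be linear in $X$. In particular, the bound applies to thresholding iterations run for polynomially many steps, with any efficiently computed initial point and tuning.

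The construction has two parts. First, large negative linear predictors silence most entries, so that each response is informative on its own set of rows. This fails for Gaussian responses, as it must by \eqref{bsw}. Second, each row of the design encrypts one bit, in such a way that decryption is a bilinear form of logarithmic rank.

Hidden near-dependences among predictors were used to show hardness of improper sparse regression by Buhai, Ding and Tiegel (2024), and parity equations were used for tensor completion by Foster and Risteski (2019). Our encryption uses the fact that adding a small number to a random residue rarely wraps around, which is familiar from secret sharing (Boyle, Kohl and Scholl, 2019).

\section{Conclusion}
\label{sec:con}

At fixed rank, the design-free oracle inequality of Gaussian reduced rank regression extends to vector GLMs in polynomial time, at a cost polynomial in the size of the linear predictors. The guarantee survives a reduction to a small number of features. If sparse LPN is hard, the cost cannot be subexponential in both the rank and the size of the linear predictors.

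Our estimator uses more than $r$ features, and we have not optimized its constants or studied it numerically. The lower bound also leaves open whether $(1+4\alpha)^{2r}$ can be replaced by $e^{O(r)}$ times a fixed power of $\alpha$.

\appendix

\section{Proof of Proposition \ref{approx}}
\label{app:approx}

If $\nu=0$, take $M'=M$. Otherwise, compute a factorization $M=UV^T$ with $\|u_i\|_2\le\sqrt2\gamma$ and $\|v_k\|_2\le1$. After projecting the $u_i$ onto the span of the $v_k$, we may assume that $V$ has full column rank. Then $U$ and $M$ have the same column space. Let $\mathcal P$ be the projection onto the column space of $Z$, and put
\[
T=(I-\mathcal P)\Omega^{1/2}U,\qquad S=(TV^TVT^T)^{1/2},\qquad Q=(S^+)^{1/2}T .
\]
The matrices $S$ and $T$ have the same column space, so $T=S^{1/2}Q$. Also,
\[
\sum_k\|Qv_k\|_2^2=\tr S=\|(I-\mathcal P)\Omega^{1/2}M\|_*\le\nu .
\]
Let $s_k$ be the smallest number of the form $2^j\nu/m$, $j=0,1,\dots$, that is at least $\|Qv_k\|_2^2$. The $s_k$ take at most $\log_2m+2$ values, and $\sum_ks_k\le3\nu$.

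Fix one value $s$, and consider the columns $k$ with $s_k=s$. Put $H=(I+Q^TQ/s)^{1/2}$. Column $k$ of $M$ equals $UH^{-1}(Hv_k)$, and $\|Hv_k\|_2^2\le2$. Since $QH^{-2}Q^T\preceq sI$, we have $\|TH^{-1}\|_F^2\le s\nu$.

Let $\Pi$ be the projection onto the row space of $\mathcal P\Omega^{1/2}UH^{-1}$, which has dimension at most $r$. The rows $a_i$ of $UH^{-1}(I-\Pi)$ satisfy
\[
\|a_i\|_2\le\sqrt2\gamma,\qquad \sum_i\Omega_{ii}\|a_i\|_2^2=\|TH^{-1}(I-\Pi)\|_F^2\le s\nu .
\]
By the lemma of Johnson and Lindenstrauss (1984) and polarization, a scaled Gaussian matrix $\Phi$ with $C\zeta^{-2}\log(n+m)$ rows satisfies, with probability at least $1/2$,
\[
|a_i^T(\Phi^T\Phi-I)Hv_k|\le\zeta\|a_i\|_2\|Hv_k\|_2\quad\text{for all }i,k.
\]
We redraw $\Phi$ until this holds, or take $\Phi=I$ if that has fewer rows. Define column $k$ of $M'$ as
\[
UH^{-1}\{\Pi+(I-\Pi)\Phi^T\Phi\}Hv_k .
\]
These columns span a space of dimension at most $r+C\zeta^{-2}\log(n+m)$. The error in entry $(i,k)$ is at most $\sqrt2\zeta\|a_i\|_2\le2\zeta\gamma$, and the weighted squared error of column $k$ is at most $2\zeta^2s_k\nu$. Summing over the columns and over the values of $s$ completes the proof. \qed

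\section{Proof of Theorem \ref{main}}
\label{app:main}

Let $E=Y-b'(\Theta^*)$, with $b'$ applied entrywise, and let $w^*_{ik}=w(\theta^*_{ik})$. For all $\Theta$ and $\Theta'$,
\begin{equation}
\ell(\Theta)-\ell(\Theta')=D(\Theta)-D(\Theta')-\langle E,\Theta-\Theta'\rangle .
\label{basic}
\end{equation}
Let $W(s,t)$ be the maximum of $w$ on the segment between $s$ and $t$. Define the symmetric function
\[
\rho(s,t)=W(s,t)\min\{(s-t)^2,1\},
\]
and extend it to matrices by summing over entries.

\begin{lemma}
\label{scalar}
For all real $s,t,u$ and all $|x|\le1$:
\begin{enumerate}
\item[(a)] $\rho(s,t)\le2e\,\KL(s,t)$;
\item[(b)] $\rho(s,u)\le2e\{\rho(s,t)+\rho(t,u)\}$;
\item[(c)] either $w(s)\le e\,w(t)$ or $w(s)\le\rho(s,t)$;
\item[(d)] $\KL(s,s+x)\le w(s)x^2$, and $\log\mathbb E\exp(xE_{ik})\le w^*_{ik}x^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{sc}, $w(s)\le e^{|s-t|}w(t)$. This gives (c), according as $|s-t|\le1$ or not.

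The divergence $\KL(s,t)$ is the integral of $|t-v|w(v)$ over the segment between $s$ and $t$. The segment contains an interval of length $h=\min\{|s-t|,1\}$ on which $w\ge W(s,t)/e$. The integral of $|t-v|$ over that interval is at least $h^2/2$, which proves (a).

The same formula gives $\KL(s,s+x)\le w(s)(e^{|x|}-1-|x|)\le w(s)x^2$. The cumulant generating function of $E_{ik}$ is $\KL(\theta^*_{ik},\theta^*_{ik}+x)$, so (d) follows.

For (b), we may assume by symmetry that $W(s,u)\le W(s,t)$. If $|s-t|\ge1$, then $\rho(s,u)\le\rho(s,t)$. Otherwise $W(s,t)\le eW(t,u)$, and we use
\begin{equation}
\min\{(s-u)^2,1\}\le2\min\{(s-t)^2,1\}+2\min\{(t-u)^2,1\}.
\label{trunc}
\end{equation}
\end{proof}

Let $\Theta^\circ$ attain the minimum $A$, and put $w^\circ_{ik}=w(\theta^\circ_{ik})$. The columns of $\Theta^\circ$ lie in a ball of radius $\alpha$ in a subspace of $(\R^n,\|\cdot\|_\infty)$ of dimension at most $r$. By comparing volumes, a maximal $1/2$-separated set of columns has at most $(1+4\alpha)^r$ members. Hence the responses can be split into at most $K$ \emph{cells} such that
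\begin{equation}
|\theta^\circ_{ik}-\theta^\circ_{il}|\le1\quad\text{for all $i$, whenever $k$ and $l$ share a cell.}
\label{cells}
\end{equation}
The cells are deterministic and are used only in the analysis. The groups of Step 1 depend on the data.

\begin{lemma}
\label{group}
Apply Step 1 to any $\Theta$ with $\|\Theta\|_\infty\le\alpha$, and put $P=\rho(\Theta^\circ,\Theta)$. Write $\omega_{ik}=(\Omega_G)_{ii}$ for $k\in G$. Then
\[
\sum_{i,k}\omega_{ik}(\theta_{ik}-\theta^\circ_{ik})^2\le C\alpha^2(P+1),\qquad
\sum_{i,k}(w^\circ_{ik}-e^4\omega_{ik})_+\le C(P+1).
\]
\end{lemma}

\begin{proof}
Put $\rho_{ik}=\rho(\theta^\circ_{ik},\theta_{ik})$. Suppose that $k$ and $l$ share a cell and that $w_{ik}>e^3w_{il}$, so that $|\theta_{ik}-\theta_{il}|>3$. If $|\theta_{ik}-\theta^\circ_{ik}|\ge1$, then $w_{ik}\le\rho_{ik}$. If not, then \eqref{cells} forces $|\theta_{il}-\theta^\circ_{il}|>1$, and $w_{ik}\le e^2w^\circ_{il}\le e^2\rho_{il}$. Therefore
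\[
\Psi_{kl}\le2e^2\sum_i(\rho_{ik}+\rho_{il}).
\]
Choosing from each cell the response $l$ with the smallest $\sum_i\rho_{il}$ gives a set $S^\circ$ with $|S^\circ|\le K$ and $F(S^\circ)\le4e^2P$.

For any nonempty $S$, one checks response by response that
\[
F(S)-F(S^\circ)\le\sum_{l\in S^\circ}\{F(S)-F(S\cup\{l\})\}.
\]
So each greedy step multiplies $\{F(S)-F(S^\circ)\}_+$ by at most $1-1/K$. After the first center, $F(S)\le2nm\bar w\le e^L$. The final set therefore has $F(S)\le4e^2P+1$. This also holds when $J=m$, since then $F(S)=0$.

Let $\psi_{ik}$ be the contribution of entry $(i,k)$ to the final $F(S)$. By definition,
\[
\omega_{ik}\le e^3w_{ik}+\psi_{ik},\qquad w_{ik}\le e^3\omega_{ik}+\psi_{ik}.
\]
As $|\theta_{ik}-\theta^\circ_{ik}|\le2\alpha$, the first inequality gives $\omega_{ik}(\theta_{ik}-\theta^\circ_{ik})^2\le4\alpha^2(e^3\rho_{ik}+\psi_{ik})$. The second, with Lemma \ref{scalar}(c), gives $w^\circ_{ik}\le e^4\omega_{ik}+e\psi_{ik}+\rho_{ik}$. Now sum over the entries.
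\end{proof}

Only the column space of $X$ matters, so we assume that $X$ has $q$ linearly independent columns. Denote its rows by $x_i$, and put $\mu=3\sqrt{(q+m)L}$.

\begin{lemma}
\label{noise}
Fix a set $\mathcal S$ of entries and numbers $u_i\ge0$ and $\kappa_k\ge1$. Suppose that $\Sigma=X^T\diag(u)X$ is nonsingular and that, with $h_i=x_i^T\Sigma^{-1}x_i$,
\[
h_i\le\frac qL,\qquad \sum_{k:(i,k)\in\mathcal S}w^*_{ik}\le mu_i,\qquad \sum_{i:(i,k)\in\mathcal S}w^*_{ik}h_i\le q\kappa_k
\]
for all $i$ and $k$. Then, with probability at least $1-(q+m)e^{-2L}$, every $\Delta=XB$ satisfies
\[
\sum_{(i,k)\in\mathcal S}E_{ik}\Delta_{ik}\le\mu\,\|\diag(u)^{1/2}\Delta\diag(\kappa)^{1/2}\|_* .
\]
\end{lemma}

\begin{proof}
Let $T_{ik}$ be the $q\times m$ matrix whose $k$th column is $\kappa_k^{-1/2}\Sigma^{-1/2}x_i$ and whose other columns vanish. Put $T=\sum_{\mathcal S}E_{ik}T_{ik}$. The left side equals $\langle T,\Sigma^{1/2}B\diag(\kappa)^{1/2}\rangle$, and the second matrix in this product has the same singular values as $\diag(u)^{1/2}\Delta\diag(\kappa)^{1/2}$. It suffices to show that the spectral norm $\|T\|_2$ is at most $\mu$.

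Let $H_{ik}=\left(\begin{smallmatrix}0&T_{ik}\\T_{ik}^T&0\end{smallmatrix}\right)$ and $s=\sqrt{L/(q+m)}$. The first condition gives $\|sH_{ik}\|_2\le1$. Diagonalizing $H_{ik}$ and using Lemma \ref{scalar}(d), we get
\[
\log\mathbb E\exp(sE_{ik}H_{ik})\preceq s^2w^*_{ik}H_{ik}^2 .
\]
The matrix $\sum_{\mathcal S}w^*_{ik}H_{ik}^2$ is block diagonal. The other two conditions bound its blocks by $mI$ and $qI$. For independent symmetric matrices $M_j$ and $s>0$, Theorem 3.6 of Tropp (2012) states that
\[
\mathbb P\Big\{\lambda_{\max}\Big(\sum_jM_j\Big)\ge\mu\Big\}\le e^{-s\mu}\tr\exp\Big(\sum_j\log\mathbb E\,e^{sM_j}\Big).
\]
Hence $\mathbb P(\|T\|_2\ge\mu)\le(q+m)\exp\{-s\mu+s^2(q+m)\}=(q+m)e^{-2L}$.
\end{proof}

\medskip\noindent\textit{A single event for all iterations.}
By Kiefer and Wolfowitz (1960), there is a probability vector $\pi$ such that $x_i^T\{X^T\diag(\pi)X\}^{-1}x_i\le q$ for all $i$. Call an entry \emph{regular} if $w^*_{ik}\le ew^\circ_{ik}$.

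For each cell $\mathcal I$, fix a member $l$ and put $u_i^{\mathcal I}=e^2w^\circ_{il}+L\pi_i$. We apply Lemma \ref{noise} to the regular entries in the columns of $\mathcal I$, with $u=u^{\mathcal I}$ and $\kappa\equiv1$. The first condition holds because $u\ge L\pi$. The other two hold because $w^*_{ik}\le u_i$ on these entries and $\sum_iu_ih_i=q$.

Next put $\xi_{ik}=w^*_{ik}$ on the irregular entries and $\xi_{ik}=0$ elsewhere, and let a dot denote summation over an index. By Lemma \ref{scalar}(a) and (c), $\xi_{\cdot\cdot}\le2eA$. We apply Lemma \ref{noise} to the irregular entries with
\[
t=L+\xi_{\cdot\cdot}/m,\qquad u_i=\xi_{i\cdot}/m+t\pi_i,\qquad \kappa_k=1+\xi_{\cdot k}/t .
\]
The conditions hold because $h_i\le q/t$. These weights satisfy
\begin{equation}
\sum_iu_i\cdot\sum_k\kappa_k\le2t\cdot2m\le4(Lm+2eA).
\label{irreg}
\end{equation}
We have used the lemma at most $m+1$ times, so all its conclusions hold together with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

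\medskip\noindent\textit{One iteration.}
Let $\Theta^+$ be the update of $\Theta$. Put $P=\rho(\Theta^\circ,\Theta)$, $\Delta=\Theta^+-\Theta^\circ$, and
\[
\nu(M)=\Big(\sum_G\|\Omega_G^{1/2}M_G-Z_G\|_*^2\Big)^{1/2}.
\]
Each $\Theta^\circ_G$ is feasible in \eqref{refit}, so $\|\Delta_G\|_{\max}\le2\gamma$. The matrix $\Omega_G^{1/2}\Theta^\circ_G-Z_G$ has rank at most $2r$. By the optimality of $Z_G$, its Frobenius norm is at most $2\|\Omega_G^{1/2}(\Theta^\circ-\Theta)_G\|_F$. Lemma \ref{group} then gives
\begin{equation}
\nu(\Theta^\circ)^2\le C\gamma^2(P+1).
\label{nucirc}
\end{equation}

We use three elementary facts. Let $U,V,U_1,U_2$ be nonnegative diagonal matrices with $U\preceq U_1+U_2$. Then
\begin{align}
\|U^{1/2}MV^{1/2}\|_*&\le\|M\|_{\max}\sqrt{\tr U\cdot\tr V},\label{f1}\\
\|U^{1/2}M\|_*&\le\|U_1^{1/2}M\|_*+\|U_2^{1/2}M\|_*,\label{f2}\\
\sum_{\mathcal I}\|M_{\mathcal I\cap G}\|_*&\le\sqrt K\,\|M_G\|_* .\label{f3}
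\end{align}
The first follows from $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. The second holds because $U^{1/2}$ is a contraction times $U_1^{1/2}+U_2^{1/2}$. The third is the Cauchy--Schwarz inequality when $M_G$ has rank one, and extends by the singular value decomposition.

Split the columns of $\Delta$ by group. By \eqref{f1} and \eqref{irreg}, the irregular entries contribute at most $C\mu\gamma\sqrt{J(A+Lm)}$ to $\langle E,\Delta\rangle$.

For the regular entries, define $g_i^{\mathcal IG}=\{u_i^{\mathcal I}-e^7(\Omega_G)_{ii}\}_+$. By \eqref{cells}, every $k\in\mathcal I\cap G$ satisfies
\[
g_i^{\mathcal IG}\le e^3(w^\circ_{ik}-e^4\omega_{ik})_++L\pi_i .
\]
So Lemma \ref{group} gives $\sum_{\mathcal I,G}|\mathcal I\cap G|\sum_ig_i^{\mathcal IG}\le C(P+Lm)$. By \eqref{f1}--\eqref{f3} and the Cauchy--Schwarz inequality, the regular entries contribute at most
\begin{align*}
&\mu\sum_{\mathcal I}\|\diag(u^{\mathcal I})^{1/2}\Delta_{\mathcal I}\|_*\\
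&\qquad\le\mu\sum_{\mathcal I,G}\Big\{e^{7/2}\|\Omega_G^{1/2}\Delta_{\mathcal I\cap G}\|_*+2\gamma\Big(|\mathcal I\cap G|\sum_ig_i^{\mathcal IG}\Big)^{1/2}\Big\}\\
&\qquad\le C\mu\sqrt{KJ}\,\big\{\nu(\Theta^+)+\nu(\Theta^\circ)+\gamma\sqrt{P+Lm}\big\}.
\end{align*}
Since $\mu^2KJ\gamma^2\le CR$ and $Lm\le R$, these bounds and \eqref{nucirc} yield
\begin{align*}
\langle E,\Delta\rangle&\le C\sqrt R\,\big\{\nu(\Theta^+)/\gamma+\sqrt{A+P+R}\big\}\\
&\le\frac{\eps}{2\gamma^2}\nu(\Theta^+)^2+\eps(A+P)+CR/\eps .
\end{align*}
Now compare $\Theta^+$ with $\Theta^\circ$ in \eqref{refit} and sum over the groups. The total optimization error is at most $J\le R$. By \eqref{basic} and \eqref{nucirc},
\begin{equation}
D(\Theta^+)+\frac{\eps}{2\gamma^2}\nu(\Theta^+)^2\le A+C\eps(A+P)+CR/\eps .
\label{step}
\end{equation}

\medskip\noindent\textit{Contraction.}
Let $P_j=\rho(\Theta^\circ,\Theta^{(j)})$ and $\bar A=A+R/\eps$. By Lemma \ref{scalar}(a) and (b), $P_{j+1}\le4e^2\{A+D(\Theta^{(j+1)})\}$. If $\eps_0$ is small enough, \eqref{step} gives
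\[
P_{j+1}\le P_j/e+C\bar A .
\]
Since $P_0\le nm\bar w\le e^L$, it follows that
\begin{equation}
P_j\le C\bar A\quad\text{for all }j\ge L .
\label{Pfinal}
\end{equation}
Applying \eqref{step} to the last iteration proves \eqref{oracle}. It also shows that
\begin{equation}
\nu(\hat\Theta)^2\le C\gamma^2\bar A/\eps .
\label{nufinal}
\end{equation}

\medskip\noindent\textit{Running time.}
There are $O(L)$ iterations and at most $m$ groups in each. Within the space of matrices $XB$, the feasible set of \eqref{refit} contains the Frobenius ball of radius $\alpha$ and lies in the ball of radius $\alpha\sqrt{nm}$. It has a semidefinite description, and the objective is convex. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver, 1988) therefore solves \eqref{refit} to within $1$ in time polynomial in $n$, $m$, $p$, $L$ and the logarithms of $\alpha$ and $2+\max_{i,k}|y_{ik}-b'(0)|$. \qed

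\section{Proof of Theorem \ref{features}}
\label{app:features}

Put $\Gamma=\tilde\Theta-\hat\Theta$. Proposition \ref{approx} gives $\|\Gamma\|_\infty\le\eps$ and
\[
\rank(\tilde\Theta)\le CJL(r+\gamma^2L/\eps^3)\le C\alpha^2rKL^3/\eps^3 .
\]
This proves the first two claims.

Now work on the event of Appendix \ref{app:main}, with the weights $\omega_{ik}$ of the last iteration. By Proposition \ref{approx} and \eqref{nufinal},
\[
\sum_{i,k}\omega_{ik}\Gamma_{ik}^2\le6\zeta^2\nu(\hat\Theta)^2\le C\eps^2\bar A .
\]
By Lemma \ref{scalar}(c),
\[
w(\hat\theta_{ik})\le e^5\omega_{ik}+e(w^\circ_{ik}-e^4\omega_{ik})_++\rho(\theta^\circ_{ik},\hat\theta_{ik}).
\]
The last two terms sum to at most $C\bar A$ over all entries, by Lemma \ref{group} and \eqref{Pfinal}. As $\|\Gamma\|_\infty\le\eps$, we obtain
\begin{equation}
\sum_{i,k}w(\hat\theta_{ik})\Gamma_{ik}^2\le C\eps^2\bar A .
\label{wgamma}
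\end{equation}

Fix an entry and put $f(x)=\KL(\theta^*,\hat\theta+x)$. Then $f(x)=f(0)+f'(0)x+\KL(\hat\theta,\hat\theta+x)$. Let $|x|\le\eps$. Since $f(-x/\eps)\ge0$, Lemma \ref{scalar}(d) gives $f'(0)x\le\eps f(0)+w(\hat\theta)x^2/\eps$. Therefore
\[
f(x)\le(1+\eps)f(0)+2w(\hat\theta)x^2/\eps .
\]
Take $x=\Gamma_{ik}$ and sum over the entries. By \eqref{wgamma}, $D(\tilde\Theta)\le(1+\eps)D(\hat\Theta)+C\eps\bar A$, and \eqref{oracle} finishes the proof. \qed

\section{Proof of Proposition \ref{tuning}}
\label{app:tuning}

For $1\le s\le m$, let $\mathcal D_s$ be the set of matrices $XB$ of rank $s$ with entries at most $4\alpha$ in absolute value. Each is a product $UV^T$, where $U$ consists of $s$ of its columns spanning maximal volume. By Cramer's rule, $\|V\|_\infty\le1$. Covering the columns of $U$ and the entries of $V$ separately shows that, for $h\le1$, the set $\mathcal D_s$ has an $h$-net in $\|\cdot\|_\infty$ with at most $(Cs\alpha/h)^{s(q+m)}$ points.

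Take $h=c\eps e^{-L}$ and $t=c\eps/\alpha^2$, with $c$ small. Apply Lemma \ref{scalar}(d), Markov's inequality and a union bound. If $C_0$ is large enough, then with probability at least $1-\delta/2$ every net point $\Delta^0$ of every $\mathcal D_s$ satisfies
\[
\langle E,\Delta^0\rangle\le t\sum_{i,k}w^*_{ik}(\Delta^0_{ik})^2+\lambda s/2 .
\]
Also $\mathbb E\exp|E_{ik}|\le2\exp(w^*_{ik})$. So $\sum|E_{ik}|\le\sum w^*_{ik}+nm+L$ with probability at least $1-\delta/2$.

Suppose both events hold, and let $\Delta=\Theta-\Theta'\in\mathcal D_s$. The case $\Delta=0$ is trivial. By Lemma \ref{scalar}(a) and (c), both $\sum w^*_{ik}$ and $\sum|E_{ik}|$ are at most $C\{e^L+D(\Theta)\}$. By \eqref{trunc} and Lemma \ref{scalar}(a),
\[
\sum w^*_{ik}\Delta_{ik}^2\le16\alpha^2\sum w^*_{ik}\min\{\Delta_{ik}^2,1\}\le C\alpha^2\{D(\Theta)+D(\Theta')\}.
\]
Passing to the nearest net point gives
\begin{align*}
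\langle E,\Delta\rangle&\le2t\sum w^*_{ik}\Delta_{ik}^2+\lambda s/2+Ch\{e^L+D(\Theta)\}\\
&\le\eps\{D(\Theta)+D(\Theta')\}+\lambda s .
\end{align*}
Since $s\le\rank(\Theta)+\rank(\Theta')$, the hypothesis and \eqref{basic} give
\[
(1-\eps)D(\Theta)\le(1+\eps)D(\Theta')+2\lambda\rank(\Theta'),
\]
and the claim follows. \qed

\section{Proof of Theorem \ref{hard}}
\label{app:hard}

Suppose that, for infinitely many $d$, the estimator has loss below $d^{1+\beta}/640$ with probability above $1/2$ on every instance of the stated size. We construct a test that contradicts Assumption \ref{lpn}. Put
\[
N=\lceil d^{1+\beta}\rceil,\qquad \Lambda=\lceil\log_2d\rceil,\qquad H=\lceil4/(\sigma-\beta)\rceil,\qquad \tau=2^{-\Lambda}.
\]

\medskip\noindent\textit{The data.}
Draw $N$ triples $(a_i,a'_i,k_i)$ as in the assumption, and $N$ fair bits $z_i$. For $1\le h\le H$ and $0\le j<\Lambda$, draw a uniform secret $s^{hj}\in\{0,1\}^d$ and noise bits $\eta_i^{hj}$ of rate $d^{-\sigma}$. All draws are independent. Define
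\begin{equation}
c_i^{hj}=s^{hj}_{a_i}+s^{hj}_{a'_i}+s^{hj}_{k_i}+\eta_i^{hj}+z_i\prod_{l<j}s^{hl}_{a_i}\pmod 2,
\label{cipher}
\end{equation}
where an empty product is $1$.

Let $\mathbf e_a$ denote the $a$th coordinate vector of $\R^d$. Form $x_i$ by concatenating $\mathbf e_{a_i}$, $\mathbf e_{k_i}$ and the $H\Lambda$ blocks $(-1)^{c_i^{hj}}\mathbf e_{a'_i}$. The design $X$ has $4^\Lambda$ copies of each row $x_i$. In each copy, draw response $k_i$ independently with natural parameter $\tau z_i$, and set the other $d-1$ responses to zero. Then $p=(H\Lambda+2)d$, and $n\le d^4$ for large $d$.

\medskip\noindent\textit{The data nearly follow a reduced rank model.}
Let $t_a^h=\sum_j2^js_a^{hj}$. The last term of \eqref{cipher} is the carry into binary digit $j$ in the sum $t^h_{a_i}+z_i$. Call the pair $(i,h)$ \emph{clean} if $t^h_{a_i}<2^\Lambda-1$ and $\eta_i^{hj}=0$ for all $j$. For a clean pair the sum does not overflow, and its $j$th digit is $c_i^{hj}+s^{hj}_{a'_i}+s^{hj}_{k_i}$ modulo $2$. Writing $\chi_a^{hj}=(-1)^{s_a^{hj}}$ and subtracting $t^h_{a_i}$, we get
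\begin{equation}
z_i=\sum_{j}2^{j-1}\big\{\chi^{hj}_{a_i}-(-1)^{c_i^{hj}}\chi^{hj}_{a'_i}\chi^{hj}_{k_i}\big\}.
\label{decode}
\end{equation}

By Chernoff's bound, with probability $1-o(1)$ no $k$ occurs more than $2d^\beta$ times among the $k_i$. Condition on such triples, and fix $k$ and $h$. The probability that some pair $(i,h)$ with $k_i=k$ is not clean is at most
\[
2d^\beta(\Lambda d^{-\sigma}+d^{-1})\le d^{-(\sigma-\beta)/2}
\]
for large $d$. These events are independent over $h$, so all $H$ of them occur with probability at most $d^{-2}$. Thus, with probability $1-o(1)$, every $k$ has an index $h(k)$ such that $(i,h(k))$ is clean whenever $k_i=k$.

Fix unit vectors $g_1,\dots,g_d$ in dimension $\lceil24\log d\rceil$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define column $k$ of $B^*$ as follows.
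\begin{itemize}
\item In the first block, coordinate $a$ is $\tau\sum_j2^{j-1}\chi_a^{h(k)j}$.
\item In the second block, coordinate $l$ is $12(\log d)(\langle g_l,g_k\rangle-1)$.
\item In block $(h,j)$, coordinate $a$ is $-\tau2^{j-1}\chi_a^{hj}\chi_k^{hj}1\{h=h(k)\}$.
\end{itemize}
The corresponding blocks of $B^*$ have ranks at most $H$, $\lceil24\log d\rceil+1$ and $1$. So $\rank(B^*)=O(\log d)$.

Let $\theta_{ik}$ be the $k$th entry of $x_i^TB^*$. By \eqref{decode}, $\theta_{ik}=\tau z_i$ when $k=k_i$. For any $k$, the blocks other than the second contribute at most $\tau\sum_j2^j\le1$ in absolute value. Hence
\[
-24\log d-1\le\theta_{ik}\le-6\log d+1\quad\text{for }k\ne k_i .
\]
So $(X,B^*)$ is an instance of the stated size if $C_1$ is large enough. In both families, a response with natural parameter $\theta$ is nonzero with probability at most $e^\theta$. Given the triples, the secrets, the noise and $z$, the law of our $Y$ is therefore within total variation distance $nm\cdot ed^{-6}=o(1)$ of the GLM with parameter $XB^*$.

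\medskip\noindent\textit{The test.}
Run the estimator on $(X,Y)$. Put $\hat z_i=1$ if its estimate for response $k_i$ exceeds $\tau/2$ in more than half of the copies of $x_i$, and put $\hat z_i=0$ otherwise. Accept if $\hat z_i\ne z_i$ for fewer than $N/8$ indices.

For large $d$, we have $w\ge1/5$ on $[0,\tau]$. An estimate on the wrong side of $\tau/2$ then costs at least $\KL(\tau z_i,\tau/2)\ge\tau^2/40$. So each wrong $\hat z_i$ costs at least $4^\Lambda\tau^2/80=1/80$, and a loss below $N/640$ forces acceptance. The test thus accepts with probability at least $1/2-o(1)$ for infinitely many $d$.

Now replace all the $c_i^{hj}$ by independent fair bits. Then $X$ is independent of $z$. Given $(X,Y)$, the $z_i$ are independent, and the posterior of $z_i$ depends only on its own $4^\Lambda$ responses. The two possible laws of these responses have divergence $4^\Lambda\KL(0,\tau)\le1$, by Lemma \ref{scalar}(d). By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. The smaller posterior probability of $z_i$ therefore has mean at least $(1-2^{-1/2})/2>0.14$, and these probabilities are independent over $i$. Apply Hoeffding's inequality to their sum, and then to the number of errors given $(X,Y,\hat z)$. It follows that the test accepts with probability $o(1)$.

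\medskip\noindent\textit{The reduction.}
Order the $H\Lambda$ pairs $(h,j)$ so that $j$ decreases for each fixed $h$. In experiment $u$, where $0\le u\le H\Lambda$, replace the vectors $c^{hj}=(c_i^{hj})_i$ of the first $u$ pairs by fair bits. We have shown that the acceptance probabilities of the first and last experiments differ by at least $1/2-o(1)$.

Let $(h,j)$ be the $u$th pair. In \eqref{cipher}, the secret $s^{hj}$ enters only $c^{hj}$ and the vectors $c^{hj'}$ with $j'>j$. The latter have already been replaced in experiment $u-1$. The carry term of $c^{hj}$ involves only $z$ and the secrets $s^{hl}$ with $l<j$.

Given a sparse LPN challenge, choose $u$ uniformly from $\{1,\dots,H\Lambda\}$ and use the first $N$ triples of the challenge. Draw $z$, and the secrets and noise of all other pairs. Take fair bits for the first $u-1$ pairs, take the challenge labels plus the carry term for the $u$th pair, and use \eqref{cipher} for the rest. Then generate $(X,Y)$ and run the test. This takes polynomial time and uses neither $s^{hj}$ nor $B^*$.

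Noisy parity labels produce experiment $u-1$, and fair labels produce experiment $u$. The advantage is therefore at least $\{1/2-o(1)\}/(H\Lambda)$ for infinitely many $d$. Since $H\Lambda=O(\log d)$, this contradicts Assumption \ref{lpn}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{FOCS}.
\item Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. \emph{STOC}.
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.
\item Applebaum, B., Barak, B. and Wigderson, A. (2010). Public-key cryptography from different assumptions. \emph{STOC}.
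\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4, 384--414.
\item Boyle, E., Kohl, L. and Scholl, P. (2019). Homomorphic secret sharing from lattices without FHE. \emph{EUROCRYPT}.
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
\item Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
\item Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models. \emph{Statistics} 52. arXiv:1710.04349.
\item Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.} 14, 3619--3647.
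\item Chen, X., Shu, W. and Zhou, Z. (2025). Algorithms for sparse LPN and LSPN against low-noise. \emph{COLT}. arXiv:2407.19215.
\item Dao, Q. and Jain, A. (2024). Lossy cryptography from code-based assumptions. arXiv:2402.03633.
\item Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. \emph{Inf. Inference} 3, 189--223.
\item Fan, J., Gong, W. and Zhu, Z. (2019). Generalized high-dimensional trace regression via nuclear norm regularization. \emph{J. Econometrics} 212, 177--202.
\item Foster, D. J. and Risteski, A. (2019). Sum-of-squares meets square loss: fast rates for agnostic tensor completion. arXiv:1905.13283.
\item Foygel, R., Salakhutdinov, R., Shamir, O. and Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. \emph{NIPS}.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
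\item Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item Lafond, J. (2015). Low rank matrix completion with exponential family noise. \emph{COLT}. arXiv:1502.06919.
\item Lee, J., Jang, K., Jun, K.-S., Vojnovi\'c, M. and Yun, S.-Y. (2026). GL-LowPopArt: a nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. \emph{AISTATS}. arXiv:2506.03074.
\item Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. \emph{Combinatorica} 27, 439--463.
\item Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions, I. \emph{Math. Program.} 14, 265--294.
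\item Razenshteyn, I., Song, Z. and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. \emph{STOC}.
\item She, Y. (2013). Reduced rank vector generalized linear models for feature extraction. \emph{Stat. Interface} 6, 197--209. arXiv:1007.3098.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{ICML}. arXiv:1709.03183.
\end{list}

\end{document}
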